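# Block-Coordinate Forward-Reflected-Backward Splitting with a Polynomial Speedup for Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex minimization, randomized coordinate descent replaces the global smoothness constant by a coordinate-wise one. We show that a speedup of this kind also exists for general monotone inclusions, where there is no objective function. Suppose that a $\mu$-strongly monotone operator on $n$ blocks is $\ell$-Lipschitz continuous in each block of variables. Existing guarantees then require $\widetilde{\mathcal O}(n^{3/2}\ell/\mu)$ block evaluations. We analyze a forward-reflected scheme that evaluates and updates one random block per iteration. It needs $\widetilde{\mathcal O}(n^{4/3}\ell/\mu)$ iterations for nonlinear composite problems, $\widetilde{\mathcal O}(n^{5/4}\ell/\mu)$ for nonlinear equations, and $\widetilde{\mathcal O}(n\ell/\mu)$ for affine composite problems. The last bound is optimal among block-span methods up to a logarithm. In contrast, span methods that evaluate the whole operator need $\Omega(n^{4/3})$ block evaluations on affine equations with $\ell\le2\mu$. Without strong monotonicity, the iterates converge almost surely. The proof treats the recent displacement of the iterates as a biased estimator of the forward-reflected direction and telescopes its bias, following an idea of Tran-Dinh and Nguyen-Trung.

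## 1 Introduction

**(a) Problem statement and assumptions.** Let $\mathbb R^p=\mathbb R^{p_1}\times\cdots\times\mathbb R^{p_n}$ with $n\ge2$. We study the composite inclusion
$$\text{find }x^\star\in\mathbb R^p\text{ such that }\ 0\in Gx^\star+Tx^\star.\tag{CI}$$
Here $T=\partial\varphi$ and $\varphi(x)=\sum_i\varphi_i(x_i)$, with each $\varphi_i$ proper, closed, and convex. The operator $G=(G_1,\dots,G_n)$ is single-valued on the closure $X$ of $\operatorname{dom}\varphi$. This model includes variational inequalities over product sets, convex-concave minimax problems, and monotone games with $n$ players.

A *block call* is one evaluation of some $G_i$ and of the resolvent of $T_i=\partial\varphi_i$. A full forward-backward step costs $n$ block calls.

**Assumption 1.1.** Problem (CI) has a solution, $G$ is not constant, and the following hold for $x,x'\in X$.

- (a) (**Monotonicity**) $\langle Gx-Gx',x-x'\rangle\ge\mu\|x-x'\|^2$ for some $\mu\ge0$.
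- (b) (**Lipschitz continuity**) $G$ is Lipschitz continuous. We write $L$, $\ell$, and $\ell_r$ for the smallest constants such that
$$\begin{aligned}\|Gx-Gx'\|&\le L\|x-x'\|,\\ \|Gx-Gx'\|&\le\ell\|x-x'\|&&\text{if $x$ and $x'$ differ in one block},\\ \|G_ix-G_ix'\|&\le\ell_r\|x-x'\|&&\text{for every }i.\end{aligned}$$

Changing one block at a time gives
$$\|Gx-Gx'\|\le\ell\sum_i\|x_i-x_i'\|.\tag{1.1}$$
We have $\mu\le\ell\le L\le\sqrt n\,\ell$ and $\mu\le\ell_r\le L\le\sqrt n\,\ell_r$. For a matrix with scalar blocks, $L$ is the spectral norm, $\ell$ is the largest column norm, and $\ell_r$ is the largest row norm. Ratios of order $\sqrt n$ occur when the blocks interact through a few aggregate quantities.

**(b) Motivation and goals.** Since Nesterov's work [18], the main argument for randomized coordinate descent has been that its stepsize depends on coordinate-wise constants. The resulting gain is polynomial in $n$ even when all these constants are equal.

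The situation for (CI) is different. Malitsky and Tam [16] proposed coordinate versions of their forward-reflected-backward splitting (FRBS) method as a direction for further work. Several block methods are now available [14, 22, 23]. However, Diakonikolas [8] pointed out that their guarantees show essentially no advantage over full-operator methods. She obtained an advantage when the block constants are very unequal.

For equal constants, the best dimension-independent bound that we know for nonlinear $G$ is the full-operator one. It is $\widetilde{\mathcal O}(nL/\mu)$ block calls, which can be as large as $n^{3/2}\ell/\mu$. Finite-sum variance reduction [3] does not improve it. Sampling one block of $G$ has mean-square Lipschitz constant $\sqrt nL$, which cancels the usual saving of $\sqrt n$. We therefore address the following question.

> Can a block-coordinate method be polynomially faster than full-operator splitting, in the worst case over all monotone operators with a given block-wise Lipschitz constant?

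**(c) Challenges.** There are three obstacles.

- First, a block step of length $1/\ell$ can increase the distance to the solution, even in expectation. In minimization one uses the objective value instead, but (CI) has none.
- Second, monotonicity constrains $G$ along the displacement that actually occurs. This displacement is sparse and random, while we need information along its dense conditional mean. For nonlinear $G$, averaging does not pass from one to the other.
- Third, the two displacements become closer over many iterations, but their difference is then correlated with the current operator value. We must therefore control a biased error.

Tran-Dinh and Nguyen-Trung [24] handled a biased error without an objective function in their study of stochastic FRBS. Their errors satisfy $\mathbb E_k[e^{k+1}]=(1-\tau)e^k$. This identity turns an inner product with $e^k$ into a telescoping term and a remainder. We show that coordinate sampling produces an error of exactly this type, and we adapt their device to it.

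**(d) Our contributions.** We answer the question affirmatively.

- (i) We study a scheme that makes one block call and changes one block per iteration. For $T=0$, it is FRBS in which each block reflects against the last operator value that it observed.
- (ii) With a stepsize of order $1/\Lambda$, the scheme needs $\widetilde{\mathcal O}(n\Lambda/\mu)$ block calls (Theorems 3.1 and 4.1), where $\Lambda$ is as follows.

| Problem class | $\Lambda$ | Bound in terms of $\ell$ |
|---|---|---|
| nonlinear $G$, any $T$ | $\min\{L,\ n^{1/3}\ell\}$ | $n^{4/3}\ell/\mu$ |
| nonlinear $G$, $T=0$ | $\min\{n^{1/4}\ell,\ (L^2\ell_r)^{1/3}\}$ | $n^{5/4}\ell/\mu$ |
| affine $G$, any $T$ | $\ell$ | $n\ell/\mu$ |

- (iii) For $\mu=0$, the iterates converge almost surely with the same stepsizes. A regularized run reaches residual $\epsilon$ in $\widetilde{\mathcal O}(n\Lambda R/\epsilon)$ block calls, where $R$ bounds the initial distance.
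- (iv) We prove lower bounds for full-operator span methods and for block-span methods (Proposition 5.1).

**Comparison.** Since $\Lambda\le L$, our bound never exceeds the full-operator bound by more than constants and logarithms. To our knowledge, the first two rows are the first polynomial improvements for general nonlinear monotone operators with equal block constants. For equations, the gain also holds in terms of the output-wise constant $\ell_r$ used in [8, 14].

For affine and bilinear problems, iteration counts like that in the last row are known [2, 3, 5, 6, 20]. Those methods change a full primal or dual vector, or all blocks coupled to the sampled one. Our contribution in that case is to use one block resolvent per iteration.

We do not determine the optimal exponent of $n$ for nonlinear operators. Our numerical constants are conservative.

**(e) Related work.**

(i) *Splitting methods.* FRBS is due to [16]. Our block update is the golden-ratio update of [15] with averaging parameter $2$. Its equivalence to FRBS when $T=0$ was noted in [1].

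(ii) *Block methods.* Random sweeping for averaged operators is studied in [7], and block mirror-prox with decreasing stepsizes in [25]. Extrapolated block methods appear in [8, 14, 22, 23]. Quasi-Newton methods can also exploit a small Frobenius norm [13], but their analysis uses a Lipschitz Jacobian and they maintain a dense matrix.

(iii) *Biased and stale information.* Geometrically decaying bias was studied for minimization in [9] and for inclusions in [24]. Stale evaluations are considered in [11, 19]. Our version of the telescoping argument uses a discounted forecast, as in the Poisson-equation method of stochastic approximation [4].

(iv) *Other tools.* Our energy is a regularized gap function [10]. Energies whose gradient in the payoff equals the velocity are used for continuous-time game dynamics in [12]. The first part of Lemma 4.2 is a Zames–Falb inequality [26]. The lower bounds use tridiagonal constructions in the tradition of [17].

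**(f) Paper organization.** Section 2 gives the method and a one-step estimate. Sections 3 and 4 treat affine and nonlinear operators, respectively. Section 5 contains the lower bounds. Auxiliary lemmas are proved in the appendices.

**(g) Notation.** We write $J_{\eta T}=(\mathbb I+\eta T)^{-1}$ for the resolvent, which is nonexpansive and acts block by block. The indices $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$. The map $P_k$ is the orthogonal projection onto block $i_k$. We let $\mathcal F_k=\sigma(i_0,\dots,i_{k-1})$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. For a sequence $f$, we put $\Delta f^k=f^{k+1}-f^k$. The notation $\widetilde{\mathcal O}$ hides a logarithm. Finally, we fix a solution $x^\star$ and set
$$R_0=\|x^0-x^\star\|,\qquad r_0=\operatorname{dist}(0,Gx^0+Tx^0).$$

## 2 The Block-Coordinate Forward-Reflected-Backward Framework

**(a) The method.** *Choose $x^0\in\operatorname{dom}T$ and $\eta>0$, and set $y^0=x^0$. At iteration $k$, take $i=i_k$ and update*
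$$x_i^{k+1}=J_{2\eta T_i}\big(y_i^k-2\eta G_ix^k\big),\qquad y_i^{k+1}=\tfrac12\big(y_i^k+x_i^{k+1}\big).\tag{BcFRBS}$$
*All other blocks remain unchanged.*

Both sequences stay in $\operatorname{dom}\varphi$. Suppose that $T=0$, and let $h_i^k$ be the value of $G_i$ at the previous activation of block $i$, or $0$ if there was none. Then $y^k=x^k+\eta h^k$, and the update becomes
$$x_i^{k+1}=x_i^k-\eta\,(2G_ix^k-h_i^k).$$
In a game, this is optimistic gradient play in which players act on independent Poisson clocks of equal rate and use only their own gradients.

**(b) Equivalent representation and key estimate.** We regard the operator value as a free input. For a state $s=(x,y)\in\operatorname{dom}\varphi\times\mathbb R^p$ and an input $g\in\mathbb R^p$, define
$$\hat x=J_{2\eta T}(y-2\eta g),\qquad\hat y=\tfrac12(y+\hat x),\qquad\hat s=(\hat x,\hat y).$$
Thus $\hat s$ is the result of updating every block. We also define
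$$u=\frac{y-x}{\eta},\qquad w=\frac{y-\hat x}{2\eta},\qquad v=\frac{x-\hat x}{\eta}=2w-u,\qquad q=(u,\ w-u).$$
The vector $v=v(s,g)$ is the forward-reflected direction. The bounds
$$\|w\|\le\sqrt2\|q\|,\qquad\|v\|\le\sqrt5\|q\|\tag{2.1}$$
hold for whole vectors and for each block. Since $w-g\in T\hat x$, we have
$$D:=\varphi(x)-\varphi(\hat x)-\langle w-g,x-\hat x\rangle\ge0.$$
Let $b:=v(\hat s,g)-v(s,g)$, and introduce
$$\begin{aligned}\mathcal E(s,g)&=\max_z\Big\{\langle g,x-z\rangle+\varphi(x)-\varphi(z)-\tfrac1{4\eta}\|z-y\|^2\Big\}+\tfrac\eta2\|u\|^2,\\ \mathcal P(s,g)&=\tfrac1{2\eta}\|y-x^\star\|^2+2\mathcal E(s,g).\end{aligned}$$
Both functions are sums over the blocks.

**Lemma 2.1.** *The following statements hold.*

*(a) We have $\mathcal E(s,g)=D+\frac\eta2(\|w\|^2+\|w-u\|^2)$, and*
$$\tfrac1{2\eta}\|y-x^\star\|^2\le\mathcal P(s,g)\le\tfrac1\eta\|x-x^\star\|^2+2D+3\eta\|q\|^2.$$

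*(b) The map $v(s,\cdot)$ is monotone and $2$-Lipschitz continuous. For every $\delta\in\mathbb R^p$,*
$$0\le\mathcal P(s,g+\delta)-\mathcal P(s,g)-2\eta\langle v(s,g),\delta\rangle\le2\eta\|\delta\|^2.$$

*(c) We have $u(\hat s)=w$, $\ \mathcal E(\hat s,g)\le\frac\eta2\|w\|^2$, and $\|b\|\le4\|q\|$.*

*(d) If $g=Gx$, then*
$$\tfrac1{2\eta}\big(\|\hat y-x^\star\|^2-\|y-x^\star\|^2\big)\le-\mu\|x-x^\star\|^2+D+\tfrac\eta2\big(\|w-u\|^2-\|u\|^2\big).$$

*Proof.* (a) The maximum defining $\mathcal E$ is attained at $z=\hat x$. Moreover,
$$\langle g,x-\hat x\rangle+\varphi(x)-\varphi(\hat x)=D+\eta\langle w,2w-u\rangle\tag{2.2}$$
and $\|\hat x-y\|^2=4\eta^2\|w\|^2$. These identities give the formula for $\mathcal E$. The bounds follow from (2.1) and $\|y-x^\star\|^2\le2\|x-x^\star\|^2+2\eta^2\|u\|^2$.

(b) The function $\mathcal E(s,\cdot)$ is a maximum of affine functions, and the maximizer $\hat x$ is $2\eta$-Lipschitz continuous in $g$. Hence this function is convex and differentiable, with gradient $x-\hat x=\eta v$. The claims follow from convexity and the descent lemma.

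(c) Since $\hat y=\hat x+\eta w$, we have $u(\hat s)=w$. The inclusion $w-g\in T\hat x$ gives
$$\langle g,\hat x-z\rangle+\varphi(\hat x)-\varphi(z)\le\langle w,\hat x-z\rangle\quad\text{for all }z.\tag{2.3}$$
The maximum over $z$ of $\langle w,\hat x-z\rangle-\frac1{4\eta}\|z-\hat y\|^2$ is $\langle w,\hat x-\hat y\rangle+\eta\|w\|^2=0$. Thus $\mathcal E(\hat s,g)\le\frac\eta2\|w\|^2$.

Put $w'=w(\hat s,g)$. Part (a), applied at $\hat s$, now gives $\|w'\|^2+\|w'-w\|^2\le\|w\|^2$. Therefore
$$\|v(\hat s,g)\|^2=2\|w'\|^2+2\|w'-w\|^2-\|w\|^2\le\|w\|^2,$$
and $\|b\|\le(\sqrt2+\sqrt5)\|q\|\le4\|q\|$.

(d) From $\hat y=y-\eta w$ and $y=\hat x+2\eta w$, the left-hand side equals $-\langle w,\hat x-x^\star\rangle-\frac{3\eta}2\|w\|^2$. By (2.3) and (2.2),
$$\langle w,\hat x-x^\star\rangle\ge\big[\langle Gx,x-x^\star\rangle+\varphi(x)-\varphi(x^\star)\big]-D-\eta\langle w,2w-u\rangle.$$
The bracket is at least $\mu\|x-x^\star\|^2$, because $-Gx^\star\in Tx^\star$. Collecting terms proves (d). ∎

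Along (BcFRBS), let $s^k=(x^k,y^k)$ and $g^k=Gx^k$. We attach the index $k$ to the quantities above when they are evaluated at $(s^k,g^k)$. They are all $\mathcal F_k$-measurable, and
$$\begin{gathered}\Delta x^k=-\eta P_kv^k,\qquad\Delta y^k=-\eta P_kw^k,\qquad\Delta u^k=P_k(w^k-u^k),\\ v(s^{k+1},g^k)=v^k+P_kb^k.\end{gathered}\tag{2.4}$$
In particular,
$$\|\Delta g^k\|\le\eta\ell\|P_kv^k\|,\qquad\mathbb E_k\|\Delta g^k\|^2\le\frac{5\eta^2\ell^2}{n}\|q^k\|^2.\tag{2.5}$$
At the start, $u^0=0$ and $v^0=2w^0$. The subgradient inequality at $x^0$ gives $\mathcal E(s^0,g^0)\le\eta r_0^2$. By Lemma 2.1(a),
$$\mathcal P(s^0,g^0)\le\frac{R_0^2}{2\eta}+2\eta r_0^2,\qquad\|v^0\|\le2r_0.\tag{2.6}$$
We measure progress by
$$\mathcal R_k:=\mu\|x^k-x^\star\|^2+D_k+\tfrac\eta4\|q^k\|^2.$$

**Lemma 2.2.** *For every $\mathcal F_k$-measurable vector $\delta$,*
$$n\big(\mathbb E_k\mathcal P(s^{k+1},g^k+\delta)-\mathcal P(s^k,g^k+\delta)\big)\le-\mathcal R_k-\tfrac\eta4\|q^k\|^2+8\eta\|q^k\|\|\delta\|+2\eta\|\delta\|^2.$$

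*Proof.* By separability, the left-hand side equals $\mathcal P(\hat s^k,g^k+\delta)-\mathcal P(s^k,g^k+\delta)$. Lemma 2.1(b) bounds this by
$$\mathcal P(\hat s^k,g^k)-\mathcal P(s^k,g^k)+2\eta\langle b^k,\delta\rangle+2\eta\|\delta\|^2.$$
By parts (a) and (c), replacing $s^k$ with $\hat s^k$ decreases $2\mathcal E(\cdot,g^k)$ by at least $2D_k+\eta\|w^k-u^k\|^2$. Adding part (d) and using $\|b^k\|\le4\|q^k\|$ completes the proof. ∎

## 3 Block-Coordinate FRBS for Affine Operators

Lemma 2.2 holds the input fixed. It remains to account for the change of the input. For affine $G$, this change is conditionally unbiased for $1/n$ times the change under a full update.

**Theorem 3.1.** *Suppose that Assumption 1.1 holds, $G$ is affine, and $0<\eta\le\frac1{80\ell}$. Then*
$$\mathbb E\|y^k-x^\star\|^2\le\Big(1-\frac{\eta\mu}n\Big)^k\big(R_0^2+4\eta^2r_0^2\big).$$
*For every $\mu\ge0$, the sequences $x^k$ and $y^k$ converge almost surely to a common solution of (CI).*

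*Proof.* Put $\mathcal P_k=\mathcal P(s^k,g^k)$. By Lemma 2.1(b) and (2.4),
$$\mathcal P_{k+1}\le\mathcal P(s^{k+1},g^k)+2\eta\langle v^k+P_kb^k,\Delta g^k\rangle+2\eta\|\Delta g^k\|^2.$$
Since $G$ is affine, $\mathbb E_k\Delta g^k=\frac1n(G\hat x^k-Gx^k)$. Since $\eta v^k=x^k-\hat x^k$, monotonicity gives $\mathbb E_k\langle v^k,\Delta g^k\rangle\le0$. By (2.5),
$$\mathbb E_k\langle P_kb^k,\Delta g^k\rangle\le\frac{4\sqrt5\,\eta\ell}{n}\|q^k\|^2.$$
Lemma 2.2 with $\delta=0$ therefore yields
$$n(\mathbb E_k\mathcal P_{k+1}-\mathcal P_k)\le-\mathcal R_k-\eta\big(\tfrac14-18\eta\ell-10\eta^2\ell^2\big)\|q^k\|^2\le-\mathcal R_k.$$
As $\eta\mu\le\frac1{12}$, Lemma 2.1(a) gives $\mathcal R_k\ge\eta\mu\mathcal P_k$. The rate follows from (2.6). The last display also shows that $\sum_k\mathbb E\mathcal R_k<\infty$, so Lemma A.2 applies. ∎

## 4 Block-Coordinate FRBS for Nonlinear Operators

For nonlinear $G$, monotonicity does not determine the sign of $\mathbb E_k\langle v^k,\Delta g^k\rangle$. We instead apply monotonicity over windows of about $n/m$ iterations. The parameter $m$ and all averages below are used only in the analysis.

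### 4.1 Averaged directions and their biased estimators

Fix a real number $m\in[1,\sqrt n]$ and a horizon $K\ge0$. Set $\tau=m/n$ and $\beta=1-\tau\in(0,1)$. Fix also $\lambda\in[1,1+\frac1{2n}]$. Then
$$\tau^2\le\tfrac1n,\qquad\lambda\le\tfrac54,\qquad\lambda\beta\le1-\tfrac\tau2.\tag{4.1}$$
For random sequences, define
$$\langle f,f'\rangle_K=\sum_{k=0}^K\lambda^k\,\mathbb E\langle f^k,f'^k\rangle,\qquad\|f\|_K^2=\langle f,f\rangle_K.$$
We use the moving average $\bar f$ and the linear filter $\mathcal H$ given by
$$\bar f^0=f^0,\quad\bar f^{k+1}=\beta\bar f^k+\tau f^k,\qquad(\mathcal Hf)^0=0,\quad(\mathcal Hf)^{k+1}=\beta(\mathcal Hf)^k+f^k.$$
Induction shows that
$$f-\bar f=\mathcal H\Delta f,\qquad\bar f^k=\beta^kf^0+\tau(\mathcal Hf)^k.\tag{4.2}$$
We put $d:=g-\bar g$, and write $Pc$ for the sequence $(P_kc^k)$. A sequence $c$ is *adapted* if each $c^k$ is $\mathcal F_k$-measurable.

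**Definition 4.1.** The *sampling error* generated by an adapted sequence $c$ is
$$e[c]:=\mathcal H\big(Pc-\tfrac1nc\big).$$

Every such error satisfies $\mathbb E_k[e^{k+1}]=(1-\tau)e^k$, the bias condition of [24]. The main example follows from (2.4) and (4.2):
$$\frac m\eta(\bar x^k-x^k)=\bar v^k-\beta^kv^0+m\,e[v]^k.\tag{4.3}$$
Thus the rescaled recent displacement is a biased estimator of the averaged forward-reflected direction $\bar v^k$.

The next three lemmas are proved in Appendix B. The first bounds the filter.

**Lemma 4.1.** *If each $\delta^k$ is $\mathcal F_{k+1}$-measurable and $c$ is adapted, then*
$$\|\mathcal H\delta\|_K\le\frac{\sqrt6\,n}m\|\delta\|_K,\qquad\|\mathcal H(Pc)\|_K\le\sqrt{\frac6m}\,\|c\|_K.$$

The second expresses monotonicity and Lipschitz continuity over a window.

**Lemma 4.2.** *We have $\langle x-\bar x,d\rangle_K\ge0$ and*
$$\|d\|_K\le\min\Big\{\frac{6\eta\ell\sqrt n}m,\ \frac{10\eta L}{\sqrt m}\Big\}\|q\|_K.$$

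The third controls the bias.

**Lemma 4.3.** *Suppose that one of the following holds:*

- *(A) $\eta\ell\sqrt n\le m/8$, in which case we put $\hat\ell=\ell$;*
- *(B) $\eta L\le\sqrt m/16$, in which case we put $\hat\ell=\ell_r$.*

*Then every adapted sequence $c$ satisfies*
$$\big|\langle e[c],d\rangle_K\big|\le\frac{45\,\eta\hat\ell}{m}\|c\|_K\|q\|_K.$$

The speedup comes from Lemma 4.3. The Cauchy–Schwarz inequality and the first bound in Lemma 4.2 would lose a factor of order $\sqrt{n/m}$ here, which would cancel the gain.

### 4.2 Convergence analysis

**Theorem 4.1.** *Suppose that Assumption 1.1 holds, and let $\Lambda$ be given by any of the following cases:*

1. *$\Lambda=L$;*
2. *$\Lambda=n^{1/3}\ell$;*
3. *$T=0$ and $\Lambda=n^{1/4}\ell$;*
4. *$T=0$ and $\Lambda=(L^2\ell_r)^{1/3}$.*

*If $0<\eta\le\frac1{2000\Lambda}$, then*
$$\mathbb E\|y^k-x^\star\|^2\le\Big(1-\frac{\eta\mu}n\Big)^k\big(R_0^2+14n^{1/3}\eta^2r_0^2\big).\tag{4.4}$$
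*For every $\mu\ge0$, the sequences $x^k$ and $y^k$ converge almost surely to a common solution of (CI).*

*Proof.* Put $\theta=\eta\Lambda$ and $Q=\|q\|_K$, with $\lambda=(1-\eta\mu/n)^{-1}$. This value of $\lambda$ is admissible because $\eta\mu\le\theta\le\frac1{2000}$. We choose $m$ as follows. The third column comes from Lemma 4.2.

| Case | $m$ | Bound on $\Vert d\Vert_K$ | Condition in Lemma 4.3 |
|---|---|---|---|
| 1 | $1$ | $10\theta Q$ | not needed |
| 2 | $n^{1/3}$ | $6\theta Q/\sqrt m$ | (A), since $\eta\ell\sqrt n=\theta\sqrt m$ |
| 3 | $n^{1/4}$ | $6\theta Q$ | (A), since $\eta\ell\sqrt n=\theta m$ |
| 4 | $(L/\ell_r)^{2/3}$ | $10\theta Q$ | (B), since $\eta L=\theta\sqrt m$ |

In all cases, $1\le m\le n^{1/3}$ and $\|d\|_K\le10\theta Q$. In Cases 2–4 we have $\eta\hat\ell m=\theta$, so
$$m^2\big|\langle e[c],d\rangle_K\big|\le45\,\theta\,\|c\|_KQ.\tag{4.5}$$

*Step 1: the Lyapunov function.* Define
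$$\mathcal L_k=\mathcal P(s^k,\bar g^k),\qquad\tilde v^k=v(s^k,\bar g^k).$$
Since $\bar g^{k+1}=\bar g^k+\tau d^k$, Lemma 2.1(b) gives
$$\mathcal P(s^k,\bar g^{k+1})\le\mathcal L_k+2\eta\tau\langle\tilde v^k,d^k\rangle+2\eta\tau^2\|d^k\|^2.$$
The vector $\bar g^{k+1}=g^k-\beta d^k$ is $\mathcal F_k$-measurable. We apply Lemma 2.2 with $\delta=-\beta d^k$ and use $n\tau^2\le1$ to get
$$n(\mathbb E_k\mathcal L_{k+1}-\mathcal L_k)+\mathcal R_k\le\eta\Big[-\tfrac14\|q^k\|^2+8\|q^k\|\|d^k\|+4\|d^k\|^2+2m\langle\tilde v^k,d^k\rangle\Big].\tag{4.6}$$
We claim that
$$m\langle\tilde v,d\rangle_K\le171\,\theta Q^2+\|d\|_K^2+2mnr_0^2.\tag{4.7}$$
Monotonicity of $v(s^k,\cdot)$ gives
$$\langle\tilde v^k,d^k\rangle\le\langle v^k,d^k\rangle.\tag{4.8}$$
In Case 1, this and (2.1) bound the left-hand side of (4.7) by $10\sqrt5\,\theta Q^2$. In the other cases, we write $\tilde v=\bar v+(\tilde v-\bar v)$ and treat the two parts separately.

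*Step 2: the averaged direction.* By (4.3),
$$m\langle\bar v,d\rangle_K=-\frac{m^2}\eta\langle x-\bar x,d\rangle_K-m^2\langle e[v],d\rangle_K+m\big\langle(\beta^kv^0)_k,d\big\rangle_K.$$
The first term is nonpositive by Lemma 4.2. By (4.5), the second is at most $45\sqrt5\,\theta Q^2\le101\,\theta Q^2$. For the third, (2.6) and (4.1) give $\|(\beta^kv^0)_k\|_K^2\le8nr_0^2/m$. Young's inequality then yields
$$m\langle\bar v,d\rangle_K\le101\,\theta Q^2+\|d\|_K^2+2mnr_0^2.\tag{4.9}$$

*Step 3: the remaining part.* Consider Case 2. By (2.4) and Lemma 2.1(b), we can write $\Delta v^k=P_kb^k+\delta^k$ with $\|\delta^k\|\le2\|\Delta g^k\|$. From (4.2), Lemma 4.1, and (2.5),
$$\|v-\bar v\|_K\le\frac{4\sqrt6}{\sqrt m}Q+\frac{12\eta\ell\sqrt n}{m}Q=\frac{4\sqrt6+12\theta}{\sqrt m}Q\le\frac{10Q}{\sqrt m}.$$
Together with (4.8) and $\|d\|_K\le6\theta Q/\sqrt m$, this gives $m\langle\tilde v-\bar v,d\rangle_K\le60\,\theta Q^2$.

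In Cases 3 and 4, we have $T=0$, so $v(s,g)=2g-u$. Hence $\tilde v=2\bar g-u$ and $\bar v=2\bar g-\bar u$. Put $c=w-u$, so that $\|c\|_K\le Q$. By (2.4) and (4.2),
$$\tilde v-\bar v=-(u-\bar u)=-\mathcal H(Pc)=-\tfrac1n\mathcal Hc-e[c].$$
Lemma 4.1 and (4.5) now give
$$m\langle\tilde v-\bar v,d\rangle_K\le\sqrt6\,Q\|d\|_K+\frac{45\theta}mQ^2\le70\,\theta Q^2.$$
Adding (4.9) proves (4.7) in Cases 2–4.

*Step 4: summation.* We multiply (4.6) by $\lambda^k$, take expectations, and sum. By (4.7) and $\|d\|_K\le10\theta Q$, the resulting coefficient of $\eta Q^2$ is at most $-\frac14+422\theta+600\theta^2<0$. Therefore
$$\sum_{k=0}^K\lambda^k\,\mathbb E\big[n(\mathcal L_{k+1}-\mathcal L_k)+\mathcal R_k\big]\le4\eta mnr_0^2.\tag{4.10}$$
By Lemma 2.1(a) and (b),
$$\mathcal L_k\le\tfrac1\eta\|x^k-x^\star\|^2+2D_k+3\eta\|q^k\|^2+2\eta\|v^k\|\|d^k\|+2\eta\|d^k\|^2.$$
The weighted expected sum of the last two terms is at most $(20\sqrt5\,\theta+200\theta^2)\eta Q^2\le\eta Q^2$. Since $\eta\mu\le\frac1{16}$, it follows that
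$$\eta\mu\sum_{k=0}^K\lambda^k\mathbb E\mathcal L_k\le\sum_{k=0}^K\lambda^k\mathbb E\mathcal R_k.$$
We insert this into (4.10) and divide by $n$. The sum telescopes because $1-\eta\mu/n=\lambda^{-1}$, and we obtain
$$\lambda^K\mathbb E\mathcal L_{K+1}\le\lambda^{-1}\mathcal L_0+4\eta mr_0^2.$$
Now (4.4) follows from $\lambda\le\frac54$, (2.6), and the lower bound in Lemma 2.1(a).

Finally, Assumption 1.1 always holds with $\mu=0$. For this choice, $\lambda=1$, and (4.10) gives $\sum_k\mathbb E[D_k+\|q^k\|^2]<\infty$. Lemma A.2 completes the proof. ∎

The exponents come from two competing requirements on the window. The bias is small when $\eta\ell m$ is small. For equations, the operator changes little within a window when $\eta\ell\sqrt n/m$ is small, and balancing gives $m=n^{1/4}$. With a nonlinear resolvent, Step 3 needs $\eta\ell\sqrt{n/m}$ to be small, which gives $m=n^{1/3}$.

### 4.3 Oracle complexity

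**Corollary 4.1.** *Suppose that Assumption 1.1 holds. Let $\Lambda$ be as in Theorem 4.1, or let $\Lambda=\ell$ if $G$ is affine.*

*(a) If $\mu>0$ and $\eta=\frac1{2000\Lambda}$, then $\mathbb E\|y^k-x^\star\|^2\le\epsilon^2$ after*
$$\mathcal O\Big(\frac{n\Lambda}\mu\log\Big(2+\frac{R_0+nr_0/\Lambda}\epsilon\Big)\Big)\quad\text{block calls.}$$

*(b) Let $\mu\ge0$, $R\ge R_0$, and $0<\epsilon\le R\min\{\ell,\ell_r\}$. A point $z$ with $\mathbb E\operatorname{dist}(0,Gz+Tz)^2\le\epsilon^2$ can be computed with*
$$\mathcal O\Big(\frac{n\Lambda R}\epsilon\log\frac{n(LR+r_0)}\epsilon\Big)\quad\text{block calls.}$$

*Proof.* Part (a) follows directly from Theorems 3.1 and 4.1.

For (b), put $\nu=\epsilon/(2R)$ and $G_\nu x=Gx+\nu(x-x^0)$. This operator is $\nu$-strongly monotone, and each of its three Lipschitz constants is at most twice that of $G$. For a small stepsize, its forward-backward map is a contraction of $X$. Hence $G_\nu+T$ has a unique zero $x_\nu$. Monotonicity of $G+T$ gives $\langle x^0-x_\nu,x_\nu-x^\star\rangle\ge0$, and so $\|x_\nu-x^0\|\le R$.

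Run (BcFRBS) on $G_\nu+T$ with $\eta=\frac1{4000\Lambda}$. Within the stated number of calls, it produces $y$ with $\mathbb E\|y-x_\nu\|^2\le(\epsilon/(28L))^2$. With $n$ further calls, compute $z=J_{\gamma T}(y-\gamma G_\nu y)$, where $\gamma=\frac1{2L}$. Then $\|z-x_\nu\|\le2\|y-x_\nu\|$, and
$$\gamma^{-1}(y-z)+G_\nu z-G_\nu y-\nu(z-x^0)\in Gz+Tz.$$
The norm of this vector is at most $4L\|y-z\|+\nu\|z-x^0\|\le14L\|y-x_\nu\|+\epsilon/2$. Minkowski's inequality gives the claim. ∎

## 5 Lower Bounds

Let $T=0$ and $x^0=0$. A *full-operator span method* queries and outputs only points in the linear span of the values of $G$ computed so far. A *block-span method* queries and outputs only points whose $i$th block lies in the span of the values of $G_i$ computed so far, for every $i$. Coefficients and indices may be adaptive and random. The first class contains extragradient, FRBS, and their anchored variants. The second contains (BcFRBS).

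**Proposition 5.1.**

*(a) For every $n\ge64$, there is an affine instance with $\mu=1$ and $\ell,\ell_r\le2$ on which every full-operator span method needs more than $\frac12\lfloor n^{1/3}/2\rfloor$ evaluations of $G$ to reach $\|x-x^\star\|^2<R_0^2/8$.*

*(b) For all integers $n,N\ge2$, there is an affine instance with $\mu=1$ and $L\le2N+1$ on which every block-span method needs more than $nN/4$ block calls to reach $\|x-x^\star\|^2<R_0^2/16$.*

*Proof.* For $N\ge2$, let $\varrho$ be the positive root of $N\varrho^2+\varrho=N$. Then $1-\frac1{2N}\le\varrho<1$. Define $M\in\mathbb R^{N\times N}$ by
$$(Mz)_j=z_{j+1}-z_{j-1},\qquad z_0:=0,\quad z_{N+1}:=\varrho z_N.$$
We have $\langle Mz,z\rangle=\varrho z_N^2\ge0$. Also $\|M\|\le2$, since all absolute row and column sums are at most $2$.

Let $a$ be the first coordinate vector, and put $Fz=z+NMz-Na$. Substitution shows that the zero of $F$ is given by $z_j^\star=\varrho^j\in[\frac12,1]$. If $z$ is supported on the first $j$ coordinates, then $Fz$ is supported on the first $j+1$. Thus, after at most $N/2$ evaluations, every $z$ in the generated span satisfies
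$$\|z-z^\star\|^2\ge N/8\ge\|z^\star\|^2/8.\tag{5.1}$$

(a) Use scalar blocks and $N=\lfloor n^{1/3}/2\rfloor$. Let $U$ consist of $N$ columns of the orthogonal $n\times n$ discrete cosine matrix. Its entries have absolute value at most $\sqrt{2/n}$. Define
$$Gx=x+NUMU^\top x-NUa.$$
Every row and column of the linear part has norm at most $1+2N\sqrt{2N/n}\le2$. Since $G(Uz)=UFz$, the claim follows from (5.1).

(b) Use blocks of dimension $N$, and set $G_ix=Fx_i$. After at most $nN/4$ calls, at least $n/2$ blocks have been evaluated at most $N/2$ times. Apply (5.1) to these blocks. ∎

Consider equations with $\ell\le2\mu$ and a fixed small relative accuracy. By part (a), every full-operator span method needs $\Omega(n^{4/3})$ block calls. Since $r_0\le\sqrt n\,\ell R_0$ for equations, Corollary 4.1 gives $\mathcal O(n^{5/4}\log n)$ calls on the whole nonlinear class, and $\mathcal O(n\log n)$ on its affine members.

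By part (b), the affine bound is optimal for block-span methods up to the logarithm. For nonlinear operators, the optimal exponent of $n$ in this class of methods lies in $[1,5/4]$ for equations and in $[1,4/3]$ for (CI). Its exact value remains open.

## Appendix A: Technical lemmas

**Lemma A.1** (Robbins–Siegmund [21], special case). *Let $U_k$ and $B_k$ be nonnegative, integrable, and adapted. Suppose that $\mathbb E_kU_{k+1}\le U_k+B_k$ and $\sum_kB_k<\infty$ almost surely. Then $U_k$ converges almost surely to a finite limit.*

The next lemma is a standard stochastic quasi-Fejér argument [7].

**Lemma A.2.** *If $\sum_k\mathbb E[D_k+\|q^k\|^2]<\infty$, then $x^k$ and $y^k$ converge almost surely to a common solution of (CI).*

*Proof.* For every solution $x^\star$, Lemma 2.1(d) and separability give
$$\mathbb E_k\|y^{k+1}-x^\star\|^2\le\|y^k-x^\star\|^2+\tfrac1n\big(2\eta D_k+\eta^2\|q^k\|^2\big).$$
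Apply Lemma A.1 to each point of a countable dense subset of the solution set. By the triangle inequality, almost surely $\|y^k-x^\star\|$ converges for all solutions simultaneously.

Almost surely we also have $q^k\to0$. Hence $w^k$, $x^k-y^k$, and $\hat x^k-x^k$ tend to zero. Now $w^k-Gx^k\in T\hat x^k$, the operator $G$ is continuous, and $T$ has a closed graph. Every cluster point of the bounded sequence $y^k$ is therefore a solution. The distance from $y^k$ to such a point converges, and its limit must be zero. ∎

## Appendix B: Proofs of the technical results in Section 4

### B.1 Proof of Lemma 4.1: the filter

Let $f=\mathcal H\delta$. The variance decomposition and convexity of the squared norm give
$$\mathbb E_k\|f^{k+1}\|^2\le\|\beta f^k+\mathbb E_k\delta^k\|^2+\mathbb E_k\|\delta^k\|^2\le\beta\|f^k\|^2+\tfrac1\tau\|\mathbb E_k\delta^k\|^2+\mathbb E_k\|\delta^k\|^2.$$
Multiply by $\lambda^{k+1}$, take expectations, and sum over $k<K$. By (4.1), $\lambda/(1-\lambda\beta)\le3/\tau$. Hence
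$$\|f\|_K^2\le\frac3{\tau^2}\big\|(\mathbb E_k\delta^k)_k\big\|_K^2+\frac3\tau\|\delta\|_K^2.$$
Jensen's inequality gives the first claim. If $\delta=Pc$, then $\mathbb E_k\delta^k=c^k/n$ and $\mathbb E_k\|\delta^k\|^2=\|c^k\|^2/n$. The right-hand side is then $(3/m^2+3/m)\|c\|_K^2\le(6/m)\|c\|_K^2$. ∎

### B.2 Proof of Lemma 4.2: monotonicity over a window

Write $\bar x^k=\sum_j\omega_j^kx^j$ and $\bar g^k=\sum_j\omega_j^kg^j$, where the weights are nonnegative and sum to one. By monotonicity,
$$C_k:=\sum_j\omega_j^k\langle g^j,x^j\rangle-\langle\bar g^k,\bar x^k\rangle=\frac12\sum_{j,t}\omega_j^k\omega_t^k\langle g^j-g^t,x^j-x^t\rangle\ge0.$$
Expanding the recursion for the averages gives $C_0=0$ and
$$C_{k+1}=\beta C_k+\beta\tau\langle d^k,x^k-\bar x^k\rangle.\tag{B.1}$$
Consequently,
$$\beta\tau\sum_{k=0}^K\lambda^k\langle d^k,x^k-\bar x^k\rangle=\lambda^KC_{K+1}+(1-\lambda\beta)\sum_{k=1}^K\lambda^{k-1}C_k\ge0.$$
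This proves the first claim.

Since $d=\mathcal H\Delta g$, Lemma 4.1 and (2.5) give $\|d\|_K\le\sqrt{30}\,\eta\ell\sqrt n\,\|q\|_K/m$.

For the other bound, put $V_k=\sum_j\omega_j^k\|x^j-\bar x^k\|^2$. By Jensen's inequality,
$$\|d^k\|^2\le L^2\sum_j\omega_j^k\|x^k-x^j\|^2=L^2\big(\|x^k-\bar x^k\|^2+V_k\big).$$
The identity (B.1), with $x$ in place of $g$, reads $V_{k+1}=\beta V_k+\beta\tau\|x^k-\bar x^k\|^2$. By (4.1),
$$\sum_{k=0}^K\lambda^k\mathbb EV_k\le\frac{\lambda\beta\tau}{1-\lambda\beta}\|x-\bar x\|_K^2\le2\|x-\bar x\|_K^2.$$
Finally, $x-\bar x=-\eta\mathcal H(Pv)$, so Lemma 4.1 gives $\|x-\bar x\|_K^2\le30\eta^2\|q\|_K^2/m$. Thus $\|d\|_K^2\le90\eta^2L^2\|q\|_K^2/m$. ∎

### B.3 Proof of Lemma 4.3: telescoping the bias

*Step 1: the effect of changing one block.* Run (BcFRBS) from two states in $\operatorname{dom}\varphi\times\mathbb R^p$, using the same indices. Mark the second run by a prime, and put
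$$\rho_j^t=\max\{\|x_j^t-x_j'^t\|,\ \|y_j^t-y_j'^t\|\},\qquad a_j^t=\|G_jx^t-G_jx'^t\|.$$
Suppose that the initial states differ only in block $i$, and let $\rho=\rho_i^0$. We claim that
$$\mathbb Ea_j^t\le\hat\ell\,(1+\tau/4)^t\rho\quad\text{for all }j\text{ and }t.\tag{B.2}$$
The resolvent is nonexpansive. Hence activating block $j$ gives $\rho_j^{t+1}\le\rho_j^t+2\eta a_j^t$, and leaves the other differences unchanged.

Under (A), inequality (1.1) gives $\sum_ja_j^t\le\sqrt n\,\ell\sum_j\rho_j^t$. Each step therefore multiplies $\mathbb E\sum_j\rho_j^t$ by at most $1+2\eta\ell/\sqrt n\le1+\tau/4$. Another use of (1.1) proves (B.2).

Under (B), we use $\sum_j(a_j^t)^2\le L^2\sum_j(\rho_j^t)^2$. Each step multiplies $\mathbb E\sum_j(\rho_j^t)^2$ by at most
$$1+\frac{4\eta L+4\eta^2L^2}n\le1+\frac\tau2\le\Big(1+\frac\tau4\Big)^2.$$
Then (B.2) follows from $a_j^t\le\ell_r\|x^t-x'^t\|$ and Jensen's inequality.

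*Step 2: a discounted forecast.* Define $\chi^{K+1}=0$ and
$$\chi^k=\sum_{t=k}^K(\lambda\beta)^{t-k}\,\mathbb E_kd^t,\qquad0\le k\le K.$$
The pair $(s^k,\bar g^k)$ is a Markov chain. Thus $\chi^k=\Psi_k(s^k,\bar g^k)$, where $\Psi_k(s,\bar g)$ is the same expected sum for a run started from $(s,\bar g)$ at time $k$.

Compare two runs as in Step 1 with the same initial average $\bar g$. The difference of their averages is a combination of earlier operator differences, with nonnegative weights of total mass at most one. By (B.2), each block of the difference of their $d$-sequences has expected norm at most $2\hat\ell(1+\tau/4)^t\rho$ after $t$ steps. Since $\lambda\beta(1+\tau/4)\le1-\tau/4$, we get
$$\big\|[\Psi_k(s,\bar g)-\Psi_k(s',\bar g)]_j\big\|\le\frac{8\hat\ell\rho}\tau\quad\text{for every block }j.\tag{B.3}$$

*Step 3: the cross term.* Let $e=e[c]$ and $\zeta^k=P_kc^k-c^k/n$. Then $e^{k+1}=\beta e^k+\zeta^k$ and $\chi^k=d^k+\lambda\beta\,\mathbb E_k\chi^{k+1}$. These two recursions give
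$$\langle e^k,d^k\rangle=\langle e^k,\chi^k\rangle-\lambda\mathbb E_k\langle e^{k+1},\chi^{k+1}\rangle+\lambda\mathbb E_k\langle\zeta^k,\chi^{k+1}\rangle.$$
The quantity $\langle e^k,\chi^k\rangle$ plays the role of the cross term in the Lyapunov function of [24]. Since $e^0=0$ and $\chi^{K+1}=0$, it telescopes completely:
$$\langle e,d\rangle_K=\sum_{k=0}^K\lambda^{k+1}\,\mathbb E\langle\zeta^k,\chi^{k+1}\rangle.\tag{B.4}$$

The vector $\Psi_{k+1}(s^k,\bar g^{k+1})$ is $\mathcal F_k$-measurable, and $\mathbb E_k\zeta^k=0$. We may therefore subtract this vector from $\chi^{k+1}=\Psi_{k+1}(s^{k+1},\bar g^{k+1})$ in (B.4).

The states $s^k$ and $s^{k+1}$ differ only in block $i_k$, by $\rho_k=\eta\max\{\|P_kv^k\|,\|P_kw^k\|\}$. By (2.1), $\mathbb E_k\rho_k^2\le5\eta^2\|q^k\|^2/n$. Moreover, $\sum_j\|\zeta_j^k\|\le\|P_kc^k\|+\|c^k\|/\sqrt n$, whose conditional second moment is at most $4\|c^k\|^2/n$. Thus (B.3) and the Cauchy–Schwarz inequality give
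$$\big|\mathbb E_k\langle\zeta^k,\chi^{k+1}\rangle\big|\le\frac{8\hat\ell}\tau\,\mathbb E_k\Big[\rho_k\sum_j\|\zeta_j^k\|\Big]\le\frac{16\sqrt5\,\eta\hat\ell}m\|c^k\|\|q^k\|.$$
Insert this into (B.4) and apply the Cauchy–Schwarz inequality again. The result follows because $16\sqrt5\,\lambda\le20\sqrt5<45$. ∎

## References

1. A. Alacaoglu, A. Böhm, and Y. Malitsky. Beyond the golden ratio for variational inequality algorithms. *J. Mach. Learn. Res.*, 24, 2023.
2. A. Alacaoglu, O. Fercoq, and V. Cevher. Random extrapolation for primal-dual coordinate descent. *ICML*, 2020.
3. A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
4. A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
5. Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
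6. A. Chambolle, M. J. Ehrhardt, P. Richtárik, and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 28(4), 2018.
7. P. L. Combettes and J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM J. Optim.*, 25(2), 2015.
8. J. Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979, 2024.
9. D. Driggs, J. Liang, and C.-B. Schönlieb. On biased stochastic gradient estimation. *J. Mach. Learn. Res.*, 23, 2022.
10. M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.*, 53, 1992.
11. M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. arXiv:2009.10717, 2020.
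12. J. Hofbauer and W. H. Sandholm. Stable games and their dynamics. *J. Econ. Theory*, 144(4), 2009.
13. R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.
14. G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.*, 32(3), 2022.
15. Y. Malitsky. Golden ratio algorithms for variational inequalities. *Math. Program.*, 184, 2020.
16. Y. Malitsky and M. K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.*, 30(2), 2020.
17. A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8(2), 1992.
18. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22(2), 2012.
19. N. Nguyen-Trung and Q. Tran-Dinh. An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms. arXiv:2512.13547, 2025.
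20. B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NeurIPS*, 2016.
21. H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
22. C. Song and J. Diakonikolas. Cyclic coordinate dual averaging with extrapolation. *SIAM J. Optim.*, 33(4), 2023.
23. Q. Tran-Dinh and Y. Luo. Randomized block-coordinate optimistic gradient algorithms for root-finding problems. *Math. Oper. Res.*, 51(1), 2025.
24. Q. Tran-Dinh and N. Nguyen-Trung. Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576, 2026.
25. F. Yousefian, A. Nedić, and U. V. Shanbhag. On stochastic mirror-prox algorithms for stochastic Cartesian variational inequalities: Randomized block coordinate and optimal averaging schemes. *Set-Valued Var. Anal.*, 26, 2018.
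26. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1), 1968.
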